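\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf From a determinant identity to inductive matrix completion:\\
a short proof of a quasi-Bayesian oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mai's oracle inequality for quasi-Bayesian inductive matrix completion. The same argument covers bilinear regression and the contraction of both quasi-posteriors. It rests on a pointwise bound for translates of the spectral scaled Student prior, obtained by moving one column at a time. No Kullback--Leibler divergence, variational formula or quoted concentration inequality is used. One factor in the original statement is incorrect for some values of the parameters. We correct it there and show that a correction is necessary.
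\end{abstract}

\section{Introduction}

In bilinear regression \cite{potthoff}, the mean of a response matrix has the form $XM^*Z$, where $X$ and $Z$ are known. Inductive matrix completion \cite{natarajan} is the version in which only some entries of the response are seen. Mai \cite{mai} analysed a quasi-Bayesian estimator for both problems. The main result there, \cite[Theorem 3]{mai}, is an oracle inequality that adapts to the rank of $M^*$ and holds for every sampling distribution.

The proof in \cite{mai}, like that of the earlier result of Mai and Alquier \cite{maialquier} for $Z=\mathbf I$, follows the PAC-Bayesian method \cite{catoni,arc}. It bounds all moments of the excess loss in order to apply Bernstein's inequality, derives two PAC-Bayes bounds, and combines them through the Donsker--Varadhan formula and a union bound. It then imports two lemmas of Dalalyan \cite{dalalyan} on the prior. Contraction takes a further argument. Bounds in terms of a prior integral of the exponentiated risk appear in \cite{catoni,zhang}. A recent one, by Wang and Yang \cite{wangyang}, is again obtained from two PAC-Bayes inequalities.

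Our proof makes three simplifications. First, everything needed about the prior follows from the identity $\det(\mathbf I+yy^\intercal)=1+|y|^2$. In particular, Dalalyan's bound on the divergence between the prior and its translate is replaced by a smaller bound that holds at every point. Second, the exponential moment of the loss is bounded directly, by conditioning on the sampled index. Third, an exponential moment of the quasi-posterior is controlled by one random variable of mean at most one. The oracle inequality and the contraction both follow at once.

Several ideas here are borrowed. Comparing the prior with its translate comes from \cite{dt,dalalyan}, and the scalar case of the pointwise bound is used by Dalalyan and Tsybakov \cite{dt}. The marginals of the matrix Student law are classical \cite{dickey}; we rederive them. Treating the numerator and denominator of a posterior separately is standard in Bayesian asymptotics \cite{ggv,bpy,syring}.

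Sections \ref{sec:blr} and \ref{sec:imc} state the results for the two models, and Remark \ref{rem:compare} compares them with the statements in \cite{mai}. Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the whole proof. Appendix \ref{app:const}, which that proof does not use, examines the corrected factor.

\subsection{Notations}
We write $|x|$ for the Euclidean norm of a vector, $\|A\|_F$ for the Frobenius norm of a matrix and $\|A\|_\infty$ for its largest entry in absolute value. For a probability distribution $\Pi$ on the index pairs, $\|A\|_{F,\Pi}^2=\sum_{i,j}\Pi_{ij}A_{ij}^2$. The matrix $\Pi_C(A)$ is obtained by clipping each entry of $A$ to $[-C,C]$. The letter $\pi$ denotes both the prior and its density.

\section{Bilinear regression}\label{sec:blr}

\subsection{Model}
Let $X\in\R^{n\times p}$ and $Z\in\R^{k\times q}$ be fixed nonzero matrices and let $M^*\in\R^{p\times k}$ be unknown. The data are the $N=nq$ entries of
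\[
Y=XM^*Z+E.
\]

\begin{assume}\label{as:bound}
$\|XM^*Z\|_\infty\le C$ for a known $C>0$.
\end{assume}

\begin{assume}\label{as:noise}
The noise variables are independent and centered. For known $\sigma,\xi>0$, each noise variable $\mathcal E$ satisfies $\E|\mathcal E|^j\le\sigma^2j!\,\xi^{j-2}/2$ for all integers $j\ge2$.
\end{assume}

Put $F_M=\Pi_C(XMZ)$ and $F^*=XM^*Z=F_{M^*}$. With the empirical risk $\widehat R(M)=\|Y-F_M\|_F^2/N$, the quasi-posterior and the estimator are
\begin{equation}\label{eq:est}
\widehat\rho_\lambda(dM)\propto e^{-\lambda\widehat R(M)}\pi(dM),
\qquad
\widehat F_\lambda=\int F_M\,\widehat\rho_\lambda(dM).
\end{equation}

\subsection{Prior specification}
The spectral scaled Student prior \cite{dalalyan} on $\R^{p\times k}$, with scale $\tau>0$, is
\[
\pi(M)\propto\det(\tau^2\mathbf I_p+MM^\intercal)^{-(p+k+2)/2}.
\]
For an integer $r\ge\rank(\bar M)$, the cost of translating it by $\bar M$ will be
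\[
K_r(\bar M)=r(k+p+2)\log\Bigl(1+\frac{\|\bar M\|_F}{\tau\sqrt r}\Bigr),
\qquad K_0(0)=0.
\]

\subsection{Theoretical results}
Fix $\delta>0$. As in \cite{mai}, let
\begin{equation}\label{eq:const}
C_1=8(\sigma^2+C^2),\qquad C_2=64C\max(\xi,C),\qquad
\lambda^*=N\min\Bigl(\frac1{2C_2},\frac{\delta}{C_1(1+\delta)}\Bigr).
\end{equation}
We also set
\[
\Gamma_0=\frac{C_1(1+\delta)^2}{\delta},\qquad
\Gamma=\frac{(1+\delta)N}{\lambda^*}=\max\bigl\{\Gamma_0,\;2(1+\delta)C_2\bigr\}.
\]

\begin{theorem}\label{th:blr}
Suppose that Assumptions \ref{as:bound} and \ref{as:noise} hold, and take $\tau^2=C_1(k+p)/(nkq\|X\|_F^2\|Z\|_F^2)$. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:blr}
\|\widehat F_{\lambda^*}-F^*\|_F^2\le
\inf_{0\le r\le pk}\ \inf_{\rank(\bar M)\le r}
\Bigl\{(1+\delta)\|X\bar MZ-F^*\|_F^2
+\Gamma\Bigl[4K_r(\bar M)+k+p+2\log\frac2\varepsilon\Bigr]\Bigr\}.
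\end{equation}
\end{theorem}

\begin{theorem}\label{th:blrc}
In the setting of Theorem \ref{th:blr}, let $\mathcal M_\varepsilon$ be the set of $M$ for which $\|F_M-F^*\|_F^2$ is at most the right-hand side of \eqref{eq:blr}. Then $\E[\widehat\rho_{\lambda^*}(\mathcal M_\varepsilon)]\ge1-\varepsilon$.
\end{theorem}

\section{Inductive matrix completion}\label{sec:imc}

\subsection{Model and method}
The data are now $N=m$ pairs $(\mathcal I_i,Y_i)$ with
\[
Y_i=(XM^*Z)_{\mathcal I_i}+\mathcal E_i,\qquad i=1,\dots,m.
\]
The indices $\mathcal I_i$ are i.i.d.\ with an arbitrary law $\Pi$ on $\{1,\dots,n\}\times\{1,\dots,q\}$, and are independent of the noise. We keep the definitions \eqref{eq:est} and \eqref{eq:const}, with $\widehat R(M)=\frac1m\sum_i(Y_i-(F_M)_{\mathcal I_i})^2$.

\subsection{Theoretical results}
The following is the main theorem.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:bound} and \ref{as:noise} hold, and take $\tau^2=C_1(k+p)/(mkp\|X\|_F^2\|Z\|_F^2)$. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
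\begin{multline}\label{eq:main}
\|\widehat F_{\lambda^*}-F^*\|_{F,\Pi}^2\le
\inf_{0\le r\le pk}\ \inf_{\rank(\bar M)\le r}
\Biggl\{(1+\delta)\|X\bar MZ-F^*\|_{F,\Pi}^2\\
+\frac{\Gamma}{m}\Biggl[4r(k+p+2)\log\Biggl(1+\frac{\|X\|_F\|Z\|_F\|\bar M\|_F}{\sqrt{C_1}}\sqrt{\frac{mkp}{r(k+p)}}\Biggr)+k+p+2\log\frac2\varepsilon\Biggr]\Biggr\}.
\end{multline}
\end{theorem}

\noindent The first term in the square brackets is $4K_r(\bar M)$.

\begin{theorem}\label{th:mainc}
In the setting of Theorem \ref{th:main}, let $\mathcal M_\varepsilon$ be the set of $M$ for which $\|F_M-F^*\|_{F,\Pi}^2$ is at most the right-hand side of \eqref{eq:main}. Then $\E[\widehat\rho_{\lambda^*}(\mathcal M_\varepsilon)]\ge1-\varepsilon$.
\end{theorem}

\begin{remark}\label{rem:compare}
Up to notation and evident misprints, these are Theorems 1--4 of \cite{mai}, with the same assumptions, estimator and tuning. The one difference is that \cite{mai} prints $\Gamma_0$ where we have $\Gamma$. The proof there also arrives at $\Gamma$, and then uses
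\[
\frac{1+\delta}{\min\bigl(1/(2C_2),\,\delta/[C_1(1+\delta)]\bigr)}\le\frac{C_1(1+\delta)^2}{\delta}.
\]
This holds only when the minimum equals its second argument. In that case $\Gamma=\Gamma_0$, and our statements are exactly the printed ones.

Otherwise the printed inequality can fail. Its right-hand side does not involve $\xi$, whereas $\lambda^*\to0$ as $\xi\to\infty$, so that the estimator tends to $0$ whatever $M^*$ is. Appendix \ref{app:const} shows that the printed Theorems 1 and 3 are false if $\Gamma_0<C_2/2$, and proves them whenever $\Gamma_0\ge C_2/2+C_1$. We do not decide the range in between, where we obtain them with a factor at most $\frac54\Gamma_0$.
\end{remark}

\begin{remark}
The proof gives slightly more. In all four theorems, $4K_r(\bar M)$ can be replaced by $K_r(\bar M)$, and $\log(2/\varepsilon)$ by $\log(1/\varepsilon)$.
\end{remark}

\section{Discussion and conclusion}\label{sec:concl}
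The four theorems follow from one bound on an exponential moment of the quasi-posterior, inequality \eqref{eq:key} below. The argument does not need identically distributed indices, so a single proof serves both models. The prior enters only through its first two moments and a pointwise translation bound, and any other prior with these properties can be handled in the same way.

\appendix
\section{Appendix: proofs}\label{app:proofs}

Both models have the form $Y_i=F^*_{\mathcal I_i}+\mathcal E_i$, $i=1,\dots,N$, with all indices and noise variables independent. Let $\Pi$ be the average of the laws of the $\mathcal I_i$. In bilinear regression the indices are deterministic and list each entry once, so that $\|\cdot\|_{F,\Pi}^2=\|\cdot\|_F^2/N$. Put
\[
\ell(M)=\widehat R(M)-\widehat R(M^*),\qquad L(M)=\|F_M-F^*\|_{F,\Pi}^2.
\]
For a given sample both functions are bounded, and $\widehat\rho_\lambda\propto e^{-\lambda\ell}\pi$.

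\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:prior}
\emph{(i)} The prior is proper, and under it the entries of $M$ are centered and uncorrelated, with variance $\tau^2$.

\emph{(ii)} If $\rank(\bar M)\le r$, then $\pi(M+\bar M)\ge e^{-K_r(\bar M)}\pi(M)$ for every $M$.
\end{lemma}

\begin{proof}
Let $V(M)=\det(\mathbf I+\tau^{-2}MM^\intercal)^{1/2}$, so that $\pi\propto V^{-(p+k+2)}$. Note that $V(M)$ depends only on the nonzero singular values of $M$. Split $M$ into one column $x$ and the rest $M_-$, and put $S=\mathbf I+\tau^{-2}M_-M_-^\intercal\succeq\mathbf I$. Since $\det(\mathbf I+yy^\intercal)=1+|y|^2$,
\begin{equation}\label{eq:det}
V(M)=V(M_-)\sqrt{1+|y|^2},\qquad y=S^{-1/2}x/\tau.
\end{equation}

(i) As $dx=\tau^pV(M_-)\,dy$, integrating $V(M)^{-(p+k+2)}$ over $x$ gives a finite constant times $V(M_-)^{-(p+k+1)}$. So deleting a column leaves the prior of the smaller format, and by transposition so does deleting a row. Hence each entry has the integrable density proportional to $(1+z^2/\tau^2)^{-2}$. Its variance is $\tau^2$, because the substitution $z\mapsto1/z$ gives $\int z^2(1+z^2)^{-2}dz=\int(1+z^2)^{-2}dz$. Changing the sign of a row or a column preserves $V$, so the entries are centered and uncorrelated.

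(ii) The square root in \eqref{eq:det} is at least $1$ and is $(1/\tau)$-Lipschitz in $x$. So adding a vector $a$ to one column multiplies $V$ by at most $1+|a|/\tau$. We may assume $r\ge1$. Choose an orthogonal $O$ such that $\bar MO$ has at most $r$ nonzero columns, and list them as $a_1,\dots,a_r$, padding with zeros. Adding them to $MO$ one at a time gives
\[
\frac{V(M+\bar M)}{V(M)}=\frac{V(MO+\bar MO)}{V(MO)}
\le\prod_{j=1}^r\Bigl(1+\frac{|a_j|}{\tau}\Bigr)
\le\Bigl(1+\frac{\|\bar M\|_F}{\tau\sqrt r}\Bigr)^r,
\]
by the AM--GM inequality and $\sum_j|a_j|\le\sqrt r\,\|\bar M\|_F$. Raise this to the power $-(p+k+2)$.
\end{proof}

\begin{lemma}\label{lem:mgf}
For every $M$ and every $t$ with $|t|\le2/C_2$, we have $\E\,e^{tN\ell(M)}\le e^{(t+C_1t^2/2)NL(M)}$.
\end{lemma}

\begin{proof}
Let $u_i=(F_M-F^*)_{\mathcal I_i}$. Then $N\ell=\sum_i(u_i^2-2u_i\mathcal E_i)$ is a sum of independent terms, and $NL=\sum_i\E u_i^2$. Fix $i$ and drop it from the notation. Since $|u|\le2C$, both $2|tu|\xi$ and $|t|u^2$ are at most $1/8$. Expanding the exponential and using Assumption \ref{as:noise},
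\[
\E[e^{-2tu\mathcal E}\mid u]\le1+\frac{\sigma^2}2\sum_{j\ge2}|2tu|^j\xi^{j-2}\le1+3\sigma^2t^2u^2.
\]
Also $e^{tu^2}\le4/3$ and $e^{tu^2}\le1+tu^2+t^2u^4\le1+tu^2+4C^2t^2u^2$. Therefore
\[
\E[e^{t(u^2-2u\mathcal E)}\mid u]\le e^{tu^2}+4\sigma^2t^2u^2\le1+(t+C_1t^2/2)u^2.
\]
Take expectations, use $1+z\le e^z$, and multiply over $i$.
\end{proof}

\subsection{Proof of Theorems \ref{th:blr}--\ref{th:mainc}}

\begin{proof}
Write $\lambda=\lambda^*$, $\kappa=C_1\lambda/(2N)$, $\alpha=(1-\kappa)\lambda$ and $\beta=(1+\kappa)\lambda$. By \eqref{eq:const}, $\kappa\le\delta/(2+\delta)$, so $\alpha>0$ and $\lambda/\alpha\le\beta/\alpha\le1+\delta$. Define the deterministic quantities
\[
G=\int e^{-\beta L}d\pi,\qquad d\nu=G^{-1}e^{-\beta L}d\pi,\qquad
B=\frac1\alpha\Bigl(\log\frac1G+2\log\frac1\varepsilon\Bigr).
\]

\emph{Step 1: the error is at most $B$.} Let
\[
U=\int e^{\alpha L-\lambda\ell}d\pi,\qquad W=\int e^{\lambda\ell-\beta L}d\nu,\qquad T=\frac{U+W}2.
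\]
By Lemma \ref{lem:mgf} with $t=\mp\lambda/N$, both integrands have expectation at most $1$, so $\E T\le1$. Jensen's inequality for $z\mapsto1/z$ gives $\int e^{-\lambda\ell}d\pi=G\int e^{\beta L-\lambda\ell}d\nu\ge G/W$. Hence
\begin{equation}\label{eq:key}
\int e^{\alpha L}d\widehat\rho_\lambda\le\frac{UW}{G},
\qquad\text{and so}\qquad
\int e^{\alpha(L-B)}d\widehat\rho_\lambda\le(\varepsilon T)^2.
\end{equation}
By Markov's inequality, $\varepsilon T\le1$ with probability at least $1-\varepsilon$. On that event, convexity and \eqref{eq:key} give
\[
\|\widehat F_\lambda-F^*\|_{F,\Pi}^2\le\int L\,d\widehat\rho_\lambda\le B.
\]
Inequality \eqref{eq:key} also gives $\widehat\rho_\lambda(L>B)\le\min\{1,(\varepsilon T)^2\}\le\varepsilon T$, so $\E[\widehat\rho_\lambda(L>B)]\le\varepsilon$.

\emph{Step 2: a bound on $B$.} By Lemma \ref{lem:prior}(i), each entry of $XMZ$ has prior mean zero and prior variance at most $\tau^2\|X\|_F^2\|Z\|_F^2$. For both choices of $\tau$ this is at most $C_1(k+p)/N$. Let $\rank(\bar M)\le r$. Clipping does not increase the distance from any entry to that of $F^*$, so
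\[
\int L(\bar M+M)\,\pi(dM)\le\|X\bar MZ-F^*\|_{F,\Pi}^2+\frac{C_1(k+p)}N.
\]
Translating the variable in $G$ and applying Lemma \ref{lem:prior}(ii) gives $G\ge e^{-K_r(\bar M)}\int e^{-\beta L(\bar M+M)}\pi(dM)$. By Jensen's inequality,
\begin{equation}\label{eq:G}
\log\frac1G\le K_r(\bar M)+\beta\Bigl(\|X\bar MZ-F^*\|_{F,\Pi}^2+\frac{C_1(k+p)}N\Bigr).
\end{equation}
Since $\beta/\alpha\le1+\delta$, $1/\alpha\le\Gamma/N$ and $(1+\delta)C_1\le\Gamma$, we obtain
\[
B\le(1+\delta)\|X\bar MZ-F^*\|_{F,\Pi}^2+\frac\Gamma N\Bigl[K_r(\bar M)+k+p+2\log\frac1\varepsilon\Bigr].
\]
Take the infimum over $r$ and $\bar M$. With $N=m$, Step 1 gives Theorems \ref{th:main} and \ref{th:mainc}. With $N=nq$, after multiplication by $N$, it gives Theorems \ref{th:blr} and \ref{th:blrc}.
\end{proof}

\section{Comments on the factor $\Gamma$}\label{app:const}

This appendix justifies the last claims of Remark \ref{rem:compare}. The bound $\frac54\Gamma_0$ stated there follows from part (a) below and $\Gamma_0\ge4C_1$.

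\begin{proposition}
Fix $C,\sigma,\xi,\delta>0$.

\emph{(a)} Theorems \ref{th:blr} and \ref{th:main} remain true if $\Gamma$ is replaced by $\max\{\Gamma_0,\,C_2/2+C_1\}$.

\emph{(b)} Both become false if $\Gamma$ is replaced by a positive constant $A<C_2/2$.
\end{proposition}

\begin{proof}
(a) Keep $\lambda=\lambda^*$, and put $t=\min(2/C_2,\delta/[C_1(1+\delta)])$ and $s=Nt/\lambda\in[1,4]$. Define $\alpha,\beta,G,\nu,U,W$ as above, but with $\kappa=C_1t/2\le1/2$. We still have $\beta/\alpha\le1+\delta$, the first inequality of \eqref{eq:key}, and \eqref{eq:G}.

Lemma \ref{lem:mgf} at $\mp t$ gives $\E e^{s(\alpha L-\lambda\ell)}\le1$ and $\E e^{s(\lambda\ell-\beta L)}\le1$. By Jensen's inequality, $\E U^s\le1$ and $\E W^s\le1$, hence $\E(UW)^{s/2}\le1$. So $UW\le\varepsilon^{-2/s}$ with probability at least $1-\varepsilon$, and on this event
\[
\|\widehat F_\lambda-F^*\|_{F,\Pi}^2\le
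(1+\delta)\Bigl(\|X\bar MZ-F^*\|_{F,\Pi}^2+\frac{C_1(k+p)}N\Bigr)
+\frac{sK_r(\bar M)+2\log(1/\varepsilon)}{Nt(1-\kappa)}
\]
whenever $\rank(\bar M)\le r$. The claim follows from $s\le4$, $(1+\delta)C_1\le\Gamma_0$ and
\[
\frac1{t(1-\kappa)}\le\frac{1+2\kappa}t=\frac1t+C_1\le\max\{\Gamma_0,\,C_2/2+C_1\}.
\]

(b) Now let $t=\lambda^*/N\le1/(2C_2)$, so that $4At<1$. Fix $p\ge2$ with $4At(p+4)<p+1$, and put $b=tC^2/p$ and $c=b/(p+1)$. Take $k=2$, $q=1$, $Z=(1,0)^\intercal$, zero noise and uniform $\Pi$. Let $n=m=N\to\infty$ along multiples of $p$. Let $X$ consist of $N/p$ stacked copies of $\mathrm{diag}(1,\dots,1,e^{-cN})$, and let the only nonzero entry of $M^*$ be $M^*_{p1}=Ce^{cN}$. Both assumptions hold, and $\tau\asymp1/N$ in both models.

Only the first column $x$ of $M$ affects $F_M$. By the proof of Lemma \ref{lem:prior}(i), its prior density is proportional to $(1+|x|^2/\tau^2)^{-(p+3)/2}$, and hence is $O(\tau^3|x_p|^{-p-3})$. With probability tending to one, each of the $p$ distinct rows of $X$ is observed $N/p+O(N^{2/3})$ times. We work on this event.

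The set $\{|x|\le N^{-1/2}\}$ has prior mass tending to one, and on it $\lambda^*\widehat R=bN+o(N)$. So the normalizing constant in \eqref{eq:est} is at least $e^{-bN+o(N)}$. Split $H=\{|x_p|\ge e^{cN}/N\}$ into two parts.
\begin{itemize}
\item Where $|x_j|>C$ for some $j<p$, we have $\lambda^*\widehat R\ge bN+o(N)$. By Chebyshev's inequality for $x_p$, this part has prior mass $O(e^{-2cN})$.
\item By the density bound, the rest of $H$ has prior mass at most $e^{-(p+2)cN+o(N)}=e^{-(b+c)N+o(N)}$.
\end{itemize}
Thus $\widehat\rho_{\lambda^*}(H)\to0$. The estimator therefore tends to $0$ on the $N/p$ entries where $F^*$ equals $C$, and
\[
\|\widehat F_{\lambda^*}-F^*\|_{F,\Pi}^2\ge C^2/p-o(1).
\]
For fixed $\varepsilon$, the claimed bound on this quantity, evaluated at $\bar M=M^*$ and $r=1$, tends to
\[
4A(p+4)c=4At\,\frac{p+4}{p+1}\cdot\frac{C^2}p<\frac{C^2}p.
\]
So the claimed bound fails with probability tending to one.
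\end{proof}

\end{document}
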